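# The Price of Dropping Stocks One at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Tolman, Wang and Ye introduced the Relative Sparsity Cost index to identify the stock that is cheapest to remove from a long-only Markowitz portfolio. We study the portfolio obtained by removing that stock, rebalancing, and repeating until at most $K$ stocks remain. Its loss in the mean-variance objective is compared with the loss of the best $K$-stock portfolio, over covariance matrices with condition number at most $\kappa$. For every fixed $\kappa>1$, the worst-case ratio lies between two positive powers of $K$ for large $K$. We determine the exponent asymptotically at both ends of the range: it is $(1-o(1))\sqrt\kappa$ as $\kappa\to\infty$, and $\exp(-(\pi^2+o(1))/\ln\kappa)$ as $\kappa\downarrow1$. The same holds if the index is replaced by the exact cost of removal. In contrast, ranking the stocks by the index only once gives a ratio of at most $\kappa^2$. The lower bounds also apply to backward stepwise regression.

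## 1 Introduction

The Markowitz portfolio often holds more stocks than an investor wants to manage, and choosing the best $K$ stocks is NP-hard. In their study of quasi-norm regularization, Chen et al. [4, Section 3.2] attach to each stock a Relative Sparsity Cost (RSC), its weight times the square root of its projected variance. They recommend the stock with the smallest index for removal. They also point out that their estimate ignores rebalancing, and so overstates the true cost. The natural improvement is to rebalance after every removal and to replace the estimate by the true cost.

This procedure is backward elimination, a standard method in regression. For quadratic losses, the estimated and exact costs correspond to the pruning criteria of [9] and [6]. Couvreur and Bresler [5] prove that backward elimination finds the best subset if its residual is small enough, and Ament and Gomes [1] give an explicit condition of this type. Such conditions compare the residual with the smallest coefficient of the best subset, and give no approximation ratio for general data. Il'ev [7] obtains a ratio for supermodular functions of bounded steepness, which a well-conditioned covariance matrix does not guarantee. Ye et al. [12] show that backward elimination lacks the error guarantees of forward selection in network pruning. To our knowledge, it was not known whether a bound on the condition number gives backward elimination a dimension-free ratio.

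We show that it does not, however close the condition number is to one. Our contributions are:

1. markets on which the RSC rule, the exact rule and the smallest-weight rule all lose a power of $K$;
2. upper bounds, independent of the number of available stocks, that match the exponent asymptotically as $\kappa\to\infty$ and match its logarithm as $\kappa\downarrow1$;
3. the same lower bounds for least squares.

The examples exploit the instability of triangular factorization in operator norm. This phenomenon is known from Larson's work on nest algebras [10] and from the logarithmic factor in perturbation bounds for Cholesky factors [2]. Our task is to make a greedy rule follow such a factorization while all weights stay positive. The upper bounds use the argument behind Hardy's inequality and a formula for triangular truncation that goes back to Mathias [11].

Section 2 defines the models. Section 3 states and interprets the results, and Section 4 discusses their scope. The lower bounds are proved in Appendix I and the upper bounds in Appendix II.

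## 2 The Related Models

Let $e$ be the vector of ones and $\|\cdot\|$ the Euclidean or spectral norm. The shorting-prohibited Markowitz model is

$$\min\ f(x)=\tfrac12x^TQx-c^Tx\quad\text{s.t.}\quad e^Tx=1,\ x\ge0. \tag{1}$$

We assume that $Q\in\mathbb R^{n\times n}$ is positive definite with condition number at most $\kappa$. Let $x^0$ solve (1). The *cost* of a portfolio $x$ is

$$h(x)=2\big(f(x)-f(x^0)\big).$$

Let $h^*$ be the least cost of a feasible portfolio with at most $K$ stocks. We assume that $x^0$ holds more than $K$ stocks, so that $h^*>0$.

For a portfolio $x$ with support $P$, let $e^i$ be the $i$th unit vector and $e^0$ the equally weighted portfolio on $P$. As in [4], put

$$L_i=(e^i-e^0)^TQ(e^i-e^0),\qquad \mathrm{RSC}_i=x_i\sqrt{L_i}\qquad(i\in P).$$

*Elimination* starts at $x^0$. As long as the support $P_t$ of $x^t$ has more than $K$ elements, it chooses $i\in P_t$ and lets $x^{t+1}$ solve (1) over the stocks $P_t\setminus\{i\}$. The final portfolio is $x^T$. We consider three rules for choosing $i$:

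- **RSC rule:** the smallest $\mathrm{RSC}_i$ at $x^t$.
- **Exact rule:** the smallest resulting value $f(x^{t+1})$.
- **Weight rule:** the smallest $x_i^t$.

For a given rule, $\rho(K,\kappa)$ is the supremum of $h(x^T)/h^*$ over $n$, $Q$, $c$ and all ways of breaking ties. Every statement about $\rho$ below holds for each of the three rules.

## 3 Elimination Theory

### 3.1 Bounds on the Cost of Sparsity

**Theorem 1.** *For every $\kappa>1$ there is $\gamma>0$ with the following property. For all sufficiently large $K$, there is an instance of (1) with $n=(1+o(1))K$ stocks and condition number at most $\kappa$ on which all three rules, under any tie-breaking, give*

$$h(x^T)\ge K^{\gamma}h^*.$$

*One may take*

*(i) $\gamma=(1-o(1))\sqrt\kappa$ as $\kappa\to\infty$;*

*(ii) $\gamma=\exp\big(-(\pi^2+o(1))/\ln\kappa\big)$ as $\kappa\downarrow1$.*

The proof is in Appendix I. Neither the constant $1$ in (i) nor the constant $\pi^2$ in (ii) can be improved.

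**Theorem 2.** *(i) There is an absolute constant $C$ such that, for all $K\ge1$ and $\kappa\ge1$,*

$$\rho(K,\kappa)\le(2+\ln K)\,(CK)^{\sqrt\kappa}.$$

*(ii) For every $0<\chi<\pi^2$ there are $C_\chi$ and $\kappa_\chi>1$ such that, for $1<\kappa\le\kappa_\chi$ and $K\ge1/(\kappa-1)$,*

$$\rho(K,\kappa)\le C_\chi K^{C_\chi\exp(-\chi/\ln\kappa)}.$$

The proof is in Appendix II. Thus the lower and upper limits of $\ln\rho(K,\kappa)/\ln K$ as $K\to\infty$ are positive and at most $\sqrt\kappa$, and both have the asymptotics in Theorem 1.

For comparison we record an elementary bound, also proved in Appendix II. Its first part follows from the known form of the sparse projection onto the simplex [8].

**Proposition 3.** *Keeping the $K$ largest weights of $x^0$ and rebalancing once costs at most $\kappa h^*$. Keeping the $K$ largest RSC indices at $x^0$ and rebalancing once costs at most $\kappa^2h^*$.*

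### 3.2 Characteristics of the Worst-Case Markets

Theorem 1 reduces to finding an analytic function with values in an annulus. We write $\mathrm i=\sqrt{-1}$.

**Lemma 4.** *Let $G$ be analytic in the open unit disc, with $G(0)=1$ and $0<g_-\le|G|\le g_+$, where $(g_+/g_-)^2<\kappa$. Let $0<\beta<1<\omega$, and define real numbers $a_d,b_d$ by the power series identity*

$$\frac{G(\zeta)}{1-\omega\zeta}=\sum_{d\ge0}(a_d+\mathrm i\,b_d)\zeta^d.$$

*Suppose that*

$$a_d\ge\beta^d\ \ (d\ge0),\qquad\sum_d a_d^2<\infty,\qquad\inf_{d\ge1}b_d>0. \tag{2}$$

*Then the instances described in Theorem 1 exist for every $\gamma<\ln\omega/\ln(1/\beta)$.*

The range of $|G|$ controls the condition number. The first and third conditions in (2) force the order of elimination, and the second keeps $h^*$ small.

### 3.3 The Financial Interpretation

The markets contain a passive core, large groups of *decoys*, and small groups of *essential* stocks. Selling all the decoys at once is cheap.

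Rebalancing after the sale of one decoy group has two effects. It pushes the next essential group almost to zero, so that this group is sold next. It also raises the weights of the next decoy group, which now stands in for the stocks already lost. Each round therefore costs about $\omega^2$ times as much as the preceding one, although every single sale is the cheapest available.

In these markets the RSC index already selects a stock whose true removal cost is smallest. Estimating that cost more accurately cannot help.

## 4 Discussions and Conclusions

### 4.1 Backward Stepwise Regression

Removing the core and the budget constraint from the construction gives the following result, proved in Appendix I.

**Corollary 5.** *Let $\kappa>1$, and let $\gamma$ be the exponent constructed for Theorem 1. For infinitely many $m$ there is a least squares problem in $m$ variables, whose Gram matrix has condition number at most $\kappa$, with the following property. At some model size $O(\ln^2m)$, backward stepwise regression has residual sum of squares at least $m^\gamma$ times that of the best subset.*

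### 4.2 Conclusions

Used once, the RSC index has a guarantee that depends only on $\kappa$. Used repeatedly with rebalancing, it has no such guarantee for any $\kappa>1$, and neither does the exact marginal cost.

These are worst-case statements about the loss relative to $x^0$. They do not concern the interior point algorithm of [4]. For $\kappa$ near one, Theorem 2(ii) shows that a large ratio requires $K$ to be doubly exponential in $1/(\kappa-1)$. The exact exponent at intermediate values of $\kappa$ remains open. Our examples remain valid when short sales are allowed, but the proof of Theorem 2 uses $x\ge0$.

## 5 Appendix

### 5.1 Appendix I: Proofs of the Lower Bounds

**Proof of Lemma 4.** Fix $0<\varrho<\beta$ with $\gamma<\ln\omega/\ln(1/\varrho)$, and let $J$ be a large integer. Asymptotic notation refers to $J\to\infty$ and is uniform in all indices. Constants may depend on $G,\omega,\beta,\varrho$.

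*Step 1: the groups.* Take decoy groups $A_k$ and essential groups $B_k$ in the order

$$A_0,B_1,A_1,\dots,B_J,A_J,\qquad |A_k|=\lceil J^2\varrho^{-2(J-k)}\rceil,\quad|B_k|=J.$$

They contain $m=\Theta(J^2\varrho^{-2J})$ stocks, which we call active. Put

$$s_k=\omega^k/\sqrt{|A_k|},\qquad s_k'=\sqrt{s_{k-1}s_k}.$$

Then $s_k/s_{k-1}=\omega/\varrho+o(1)$.

Multiplication by $G$ modulo $\zeta^{J+1}$ is a linear map of $\mathbb C^{J+1}$. By Parseval's identity its norm is at most $g_+$. Its inverse is multiplication by $1/G$ and has norm at most $1/g_-$. Let $F$ be its restriction to the invariant real subspace of polynomials with real constant term.

This subspace has the orthonormal basis $\phi_0,\psi_1,\phi_1,\dots,\psi_J,\phi_J$, where $\phi_k=\zeta^k$ and $\psi_k=\mathrm i\zeta^k$. We associate $\phi_k$ with $A_k$ and $\psi_k$ with $B_k$. In this basis, $F$ is real and unit lower triangular, with singular values in $[g_-,g_+]$. Define

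$$v^k=F\sum_{l=k}^J\omega^l\phi_l,\qquad\tilde v^k=v^k+s_k'\sqrt J\,F\psi_k.$$

For $j\ge k$, the coordinates of $v^k$ at $A_j$ and $B_j$ are $\omega^ka_{j-k}$ and $\omega^kb_{j-k}$. Note that $a_0=1$ and $b_0=0$.

Let $\epsilon_k=s_k'\sqrt J/\omega^{k-1}=O(J^{-1/2})$, and define $M$ by

$$M\phi_{k-1}=F(\phi_{k-1}-\epsilon_k\psi_k),\quad M\psi_k=F\psi_k\quad(1\le k\le J),\qquad M\phi_J=F\phi_J.$$

Then $M$ is unit lower triangular and $\|M-F\|=o(1)$. Put

$$\xi=\sum_{k=0}^J\omega^k\phi_k+\sum_{k=1}^Js_k'\sqrt J\,\psi_k.$$

Setting the coordinates of $\xi$ before $A_k$ to zero and applying $M$ gives $v^k$. Doing the same with the coordinates before $B_k$ gives $\tilde v^k$.

*Step 2: individual stocks.* Let $E$ be the isometry into $\mathbb R^m$ that sends each basis vector to the normalized indicator of its group. Set

$$R=I+E(M-I)E^T,\qquad z=E\xi.$$

The matrix $R$ is lower triangular, and its diagonal block on each group is the identity. Its singular values are those of $M$ together with $1\in[g_-,g_+]$. Since $R^{-1}=I+E(M^{-1}-I)E^T$ and $\|E^Te^i\|\le J^{-1/2}$,

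$$\|R^{-1}e^i\|=1+o(1),\qquad\|R^Te^i\|=1+o(1). \tag{3}$$

Let $z_{>t}$ be $z$ with its first $t$ entries set to zero, and let $y^t=Rz_{>t}$. By triangularity, $y^t$ minimizes $\|R^{-1}y-z\|^2$ subject to $y_1=\dots=y_t=0$. The minimum value is $\sum_{l\le t}z_l^2$.

Call the group containing stock $t+1$ the *current* group. When $A_k$ or $B_k$ first becomes current, $y^t$ equals $Ev^k$ or $E\tilde v^k$, respectively. As $t$ runs through that group, its remaining members keep the weight $s_k$ or $s_k'$, and the weights in later groups are affine functions of $t$.

*Step 3: the current group has the smallest weights.* In $Ev^k$, a member of $A_j$ with $j>k$ has weight

$$\frac{\omega^ka_{j-k}}{\sqrt{|A_j|}}\ge(1-o(1))(\beta/\varrho)^{j-k}s_k\ge(\beta/\varrho-o(1))s_k.$$

A member of $B_j$ with $j>k$ has weight $\omega^kb_{j-k}/\sqrt J=\Omega(\sqrt J)\,s_k$.

Passing from $Ev^k$ to $E\tilde v^k$ changes each decoy weight by $O(s_k/\sqrt J)$ and each essential weight by $O(s_k)$. Thus, in $E\tilde v^k$, the members of $B_k$ have weight $s_k'$ and all later stocks have weight at least $(1-o(1))s_k$.

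By affine interpolation, for every $t<m$ the weight in the current group is positive, and every weight in a later group exceeds it by a factor of at least

$$\min\{\beta/\varrho,\sqrt{\omega/\varrho}\}-o(1). \tag{4}$$

The minimum in (4) is a constant greater than one.

*Step 4: the market.* Given a large $K$, take the largest $J$ with $(J+1)m\le K$. Then

$$J=(1+o(1))\frac{\ln K}{2\ln(1/\varrho)}.$$

Add $N=K-J^2\ge Jm$ core stocks, so that $n=m+N=(1+o(1))K$. For $d=(y,w)\in\mathbb R^m\times\mathbb R^N$, let $\bar w$ be the mean of the entries of $w$, and put

$$q(d)=\|R^{-1}y\|^2+\|w-\bar we\|^2.$$

Let $Q$ be the symmetric matrix with $Qe=e$ and $d^TQd=q(d)$ for all $d\perp e$. For such $d$,

$$\|d\|^2=\|y\|^2+\|w-\bar we\|^2+(e^Ty)^2/N,\qquad(e^Ty)^2/N\le\|y\|^2/J.$$

Hence the spectrum of $Q$ lies in $[g_+^{-2}-o(1),\,g_-^{-2}+o(1)]$, and its condition number is at most $\kappa$ for large $J$.

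For $0\le t\le m-J^2$, let $x^t$ have active weights $\sigma y^t$, with the remaining capital spread equally over the core. Choose $\sigma>0$ so small that, in each $x^t$, the core weights exceed twice every active weight. Put $c=Qx^0$. Then $h(x)=q(x-x^0)$ whenever $e^Tx=1$. By Steps 2 and 3, $x^t$ is the optimal portfolio without the first $t$ active stocks, and all its other weights are positive.

*Step 5: all three rules follow this sequence.* The instance is invariant under permutations within a group. It therefore suffices to show that each rule chooses a member of the current group. For the weight rule this follows from (4) and the choice of $\sigma$.

The function $\sqrt q$ is a seminorm bounded by $O(\|\cdot\|)$. By (3), $q(e^i)=1+o(1)$ for active stocks, while $q(e^i)=1-1/N$ for core stocks. Also $\|e^0\|\le N^{-1/2}$. Hence every $L_i$ equals $1+o(1)$, which settles the RSC rule.

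Removing a member $i$ of the current group raises $h$ by exactly $(x_i^t)^2$. For any stock $i$ and any $d\perp e$,

$$|d_i|\le(1+o(1))\sqrt{q(d)}.$$

For active stocks this follows from $|y_i|\le\|R^Te^i\|\,\|R^{-1}y\|$. For core stocks it follows from $|w_i|\le\|w-\bar we\|+\sqrt m\,\|y\|/N$. Moving from $x^t$ to a portfolio $x$ within its support raises $h$ by $q(x-x^t)$. So removing any stock $i$ raises $h$ by at least $(1-o(1))(x_i^t)^2$, which settles the exact rule.

*Step 6: the costs.* Elimination stops when only $A_J$ and the core remain, since these are $J^2+N=K$ stocks. The removal of $A_{J-1}$ alone costs $\sigma^2\omega^{2J-2}$.

Alternatively, start at $x^0$, sell all decoys, and spread the proceeds over the core. This feasible portfolio also has $J^2+N=K$ stocks. Its cost is at most $\sigma^2\|R^{-1}\|^2\sum_da_d^2=O(\sigma^2)$. Therefore $h(x^T)/h^*=\Omega(\omega^{2J})$, which exceeds $K^\gamma$ for large $K$. ∎

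**Proof of Theorem 1.** *(i) Large $\kappa$.* Fix $0<\epsilon<1/10$, and then fix $0<\tau\le\epsilon$ with $\epsilon(\epsilon/\tau)^\epsilon\ge3$. For $\beta$ close to $1$, put

$$w=\frac1{1-\beta\zeta},\qquad G=1-\tau(w-1)+\mathrm i(w^\epsilon-1),\qquad\omega=\beta(1+\tau)>1.$$

Since $1-\tau(w-1)=(1-\omega\zeta)/(1-\beta\zeta)$, we have $a_d=\beta^d$. The series $w^\epsilon-1$ has nonnegative coefficients and begins with $\epsilon\beta\zeta$, so $b_d\ge\epsilon\beta$ for $d\ge1$. Thus (2) holds.

To bound $|G|$ from below, note that $|\arg w|<\pi/2$. The point $\mathrm iw^\epsilon$ lies within angle $\epsilon\pi/2$ of the positive imaginary axis. If $\tau|w|\le\epsilon$, it follows that

$$|G|\ge|\mathrm iw^\epsilon-(\mathrm i-1)|-2\epsilon\ge\sqrt2\sin\Big(\frac\pi4-\frac{\epsilon\pi}2\Big)-2\epsilon\ge1-5\epsilon.$$

The angle between $\mathrm iw^\epsilon$ and $w$ lies in $[\epsilon\pi/2,\pi-\epsilon\pi/2]$. If $\tau|w|>\epsilon$, it follows that

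$$|G|\ge|\mathrm iw^\epsilon-\tau w|-2\ge|w|^\epsilon\sin(\epsilon\pi/2)-2\ge1.$$

So we may take $g_-=1-5\epsilon$ and $g_+=2+\tau/(1-\beta)+(1-\beta)^{-\epsilon}$.

Define $\beta$ by $\tau/(1-\beta)=(1-6\epsilon)\sqrt\kappa$. For large $\kappa$ we have $g_+/g_-<\sqrt\kappa$, and

$$\frac{\ln\omega}{\ln(1/\beta)}=(1+o(1))\,\frac{\ln(1+\tau)}\tau\,(1-6\epsilon)\sqrt\kappa.$$

Since $\epsilon$ is arbitrary, Lemma 4 gives (i).

*(ii) $\kappa$ near one.* Let $\epsilon>0$ be small. Implied constants in this part are absolute. Put $\lambda(\zeta)=-\log(1-\zeta)$, so that $|\operatorname{Im}\lambda|<\pi/2$ in the disc. Then

$$e^{\mathrm i\epsilon\lambda(\zeta)}=1+\sum_{d\ge1}c_d\zeta^d,\qquad c_d=\frac{\mathrm i\epsilon}d\prod_{l=1}^{d-1}\Big(1+\frac{\mathrm i\epsilon}l\Big),\qquad|c_d|\le\frac{2\epsilon}d.$$

With $D=\lceil e^{3/\epsilon}\rceil$, define

$$G_1(\zeta)=1+\sum_{d=1}^{D-1}\Big(1-\frac dD\Big)c_d\zeta^d,\qquad G(\zeta)=G_1(\zeta)-\frac{\epsilon^2\zeta}{2-\zeta}.$$

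We first bound $|G|$. The value $G_1(\zeta)$ is the average of $\exp(\mathrm i\epsilon\lambda(\zeta e^{\mathrm i\theta}))$ against the Fejér kernel, so $|G_1|\le e^{\epsilon\pi/2}$. That kernel is $O(\min\{D,1/(D\theta^2)\})$ on $[-\pi,\pi]$. It is therefore at most a constant times the Poisson kernel of radius $r=1-1/D$.

Let $Z(\theta)=\lambda(\zeta e^{\mathrm i\theta})-\lambda(r\zeta)$. By analyticity, the Poisson average of $Z^2$ is zero. So the Poisson averages of $(\operatorname{Re}Z)^2$ and $(\operatorname{Im}Z)^2$ agree, and both are at most $\pi^2$. The Fejér average of $(\operatorname{Re}Z)^2$ is then $O(1)$. Using $\cos u\ge1-u^2/2$, we obtain

$$|G_1(\zeta)|\ge\operatorname{Re}\big(e^{-\mathrm i\epsilon\operatorname{Re}\lambda(r\zeta)}G_1(\zeta)\big)\ge e^{-\epsilon\pi/2}-O(\epsilon^2).$$

Since $|G-G_1|\le\epsilon^2$, we may choose $g_\pm$ with

$$2\ln(g_+/g_-)=2\pi\epsilon+O(\epsilon^2). \tag{5}$$

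Next we choose $\omega$. For real $\zeta\in[0,1-e^{-2/\epsilon}]$,

$$|G(\zeta)-e^{\mathrm i\epsilon\lambda(\zeta)}|\le\frac{2\epsilon}{D(1-\zeta)}+\epsilon^2=O(\epsilon^2).$$

On this interval $\epsilon\lambda$ runs through $[0,2]$. Hence there is a point $\zeta_0$ in it with

$$\operatorname{Re}G(\zeta_0)=0,\qquad\operatorname{Im}G(\zeta_0)>0,\qquad\epsilon\lambda(\zeta_0)=\pi/2+O(\epsilon^2).$$

Let $\omega=1/\zeta_0$. Then $\omega\le2$ and $\ln\omega\ge1-\zeta_0\ge\frac12e^{-\pi/(2\epsilon)}$.

It remains to check (2). Write the coefficients of $G$ as $a_d'+\mathrm ib_d'$. For $1\le d<D$, the argument of $c_d$ is $\pi/2+\sum_{l<d}\arctan(\epsilon/l)$. It increases with $d$ and stays in $[\pi/2,3\pi/2)$. Thus $a_d'\le-\epsilon^22^{-d}$ for all $d\ge1$. As $\sum_la_l'\omega^{-l}=0$,

$$a_d=\sum_{l>d}|a_l'|\,\omega^{d-l}\ge\epsilon^22^{-d-2}\ge(\epsilon^2/8)^d\qquad(d\ge1).$$

Also $a_d\le2^{-d}$ for $d\ge D$, so the sequence is square summable.

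The sequence $b_1',b_2',\dots$ starts positive and changes sign at most once. Its weighted partial sums $b_d\omega^{-d}=\sum_{l\le d}b_l'\omega^{-l}$ therefore first increase and then decrease to $\operatorname{Im}G(\zeta_0)>0$. They are bounded below by a positive number, and so are the $b_d$.

So (2) holds with $\beta=\epsilon^2/8$, and

$$\frac{\ln\omega}{\ln(1/\beta)}\ge\frac{e^{-\pi/(2\epsilon)}}{2\ln(8/\epsilon^2)}.$$

By (5), Lemma 4 applies with $\epsilon=(1-o(1))\ln\kappa/(2\pi)$. This gives (ii). An instance for one value of $\kappa$ serves for all larger values, so a positive $\gamma$ exists for every $\kappa>1$. ∎

**Proof of Corollary 5.** In the proof of Lemma 4, use the design matrix $R^{-1}$, the response $z$ and the model size $J^2$. The argument for the exact rule in Step 5 shows that backward regression follows $y^t$, up to permutations within groups. Its residual sum of squares is at least $\omega^{2J-2}$, while that of the $J^2$ essential variables is $O(1)$. Finally, $m=\Theta(J^2\varrho^{-2J})$. ∎

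### 5.2 Appendix II: Proofs of the Upper Bounds

Scale $f$ so that $I\preceq Q\preceq\kappa I$, and write $\|d\|_Q^2=d^TQd$. Let $y$ attain $h^*$, and let $S$ be a set of exactly $K$ stocks containing its support. Optimality of $x^0$ gives $\|y-x^0\|^2\le h^*$. Put

$$h_t=h(x^t),\qquad\delta_t=h_{t+1}-h_t>0,\qquad\mu_t=\min_{i\in P_t}x_i^t.$$

The gradient $\nabla f(x^t)$ is constant on $P_t$. Hence $h(x)-h_t=\|x-x^t\|_Q^2$ whenever $e^Tx=1$ and $x$ is supported in $P_t$. Moreover, $Q(x^t-x^{t'})$ is constant on $P_{t'}$ for $t<t'$. In particular, the increments $x^{t+1}-x^t$ are mutually $Q$-orthogonal.

Let $k=|P_t|$. As in [4], stock $i$ can be removed by the feasible move $-\frac k{k-1}x_i^t(e^i-e^0)$, which raises $h$ by $(\frac k{k-1})^2\mathrm{RSC}_i^2$. Since $L_i\le\kappa(1-1/k)$, each of the three rules satisfies

$$\delta_t\le\kappa'\mu_t^2,\qquad\kappa'=\kappa(1+1/K). \tag{6}$$

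Throughout, $p=T-t$ is the number of remaining steps. For $t<T$ we have $|P_t\setminus S|\ge|P_t|-K\ge p$.

**Proof of Proposition 3.** For $|P|=K$, the squared distance from $x^0$ to the vectors supported in $P$ with sum one is

$$\Phi(P)=\sum_{i\notin P}(x_i^0)^2+\frac1K\Big(\sum_{i\notin P}x_i^0\Big)^2.$$

It is minimized by the set $P^*$ of the $K$ largest weights, so $h^*\ge\Phi(P^*)$. If $P\subset P_0$, the nearest such vector is nonnegative and costs at most $\kappa\Phi(P)$. This proves the first claim.

Now let $P$ hold the $K$ largest indices. The numbers $L_i$ differ by a factor of at most $\kappa$. So $x_i^0\le\sqrt\kappa\,x_j^0$ whenever $i\in P^*\setminus P$ and $j\in P\setminus P^*$. Hence $\Phi(P)\le\kappa\Phi(P^*)$. ∎

**Proof of Theorem 2(i).** Number the stocks outside $S$ as $1,2,\dots$ so that every $P_t\setminus S$ is an initial segment. Define $v_j=\min\{j,K\}^{-1/2}$ on these stocks and $v=0$ on $S$. Put

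$$v'=v-K^{-1/2}e,\qquad\ell=2+\ln K,\qquad H_t=\ell h^*+h_t.$$

Then $\|v'\|^2\le\ell$. Consider $Y_t=v^Tx^t=v'^T(x^t-y)$. We have $Y_0^2\le H_0$. Since the weights are nonnegative,

$$Y_t\ge\sigma_p\mu_t,\qquad\sigma_p=\sum_{j\le p}v_j\ge\max\{1,\ 2\sqrt p-2,\ p/\sqrt K\}. \tag{7}$$

Write $Y_{t+1}-Y_t=\alpha_t\sqrt{\delta_t}$. Bessel's inequality in the $Q$ inner product gives $\sum_t\alpha_t^2\le v'^TQ^{-1}v'\le\ell$.

Put $X_t=Y_t\sqrt{1/H_t-1/H_{t+1}}$ and $\vartheta_t=\delta_t/H_{t+1}$. Then

$$\frac{Y_{t+1}^2-Y_t^2}{H_{t+1}}=2\alpha_tX_t\sqrt{1-\vartheta_t}+\alpha_t^2\vartheta_t\le\tfrac12X_t^2+2\alpha_t^2.$$

Summation by parts gives

$$\sum_{t<T}X_t^2\le\frac{Y_0^2}{H_0}+\sum_{t<T}\frac{Y_{t+1}^2-Y_t^2}{H_{t+1}},$$

and so $\sum_tX_t^2\le2+4\ell$. On the other hand, (6) and (7) give

$$\ln\frac{H_{t+1}}{H_t}\le\frac{\delta_t}{\sqrt{H_tH_{t+1}}}\le\frac{\sqrt{\kappa'}\,X_t}{\sigma_p}.$$

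By (7), $\sum_p\sigma_p^{-2}\le\frac14\ln K+O(1)$, the terms with $p>K$ contributing at most $1$. The Cauchy–Schwarz inequality now yields

$$\ln(H_T/H_0)\le\sqrt\kappa\,(\ln K+O(1)),$$

with an absolute implied constant. Since $H_0=\ell h^*$, this proves (i). ∎

Part (ii) needs a bound on how far a triangular factorization can rotate a vector.

**Lemma 6.** *Let $1<\kappa\le2$, and let $V_0\supset\dots\supset V_J$ be subspaces. Let $\Delta_j\in V_{j-1}$ be nonzero and $Q$-orthogonal to $V_j$. Let $z_j$ be the Euclidean projection of $\Delta_j$ onto $V_j^\perp$. Then the angle between $\sum_jz_j$ and $\sum_j\Delta_j$ is at most*

$$\frac{\sqrt\kappa\,\ln\kappa}{2\pi}\,(\ln J+O(1)),$$

*with an absolute implied constant.*

**Proof.** Replace $Q$ by its compression to $V_0$. Split $V_0$ into the $N=J+1$ orthogonal blocks $W_j=V_{j-1}\cap V_j^\perp$ for $j\le J$, and $W_N=V_J$. Let $\mathcal T$ keep the blocks of a matrix below the diagonal, halve the diagonal blocks, and delete the rest.

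With $\theta_k=(2k-1)\pi/N$, every integer $|d|<N$ satisfies

$$\operatorname{sign}d=\frac1{\mathrm iN}\sum_{k=1}^N\cot(\theta_k/2)\,e^{\mathrm id\theta_k}.$$

Indeed, the cosine terms cancel by symmetry. For $d>0$ we have $\cot(\theta/2)\sin d\theta=1+2\sum_{0<l<d}\cos l\theta+\cos d\theta$, which averages to $1$ over the $\theta_k$.

Multiplying each block $(j,l)$ of a matrix by $e^{\mathrm i(j-l)\theta}$ is a unitary conjugation. Therefore

$$\|\mathcal T\|\le\frac12+\frac1{2N}\sum_k|\cot(\theta_k/2)|\le\frac1\pi\ln J+O(1).$$

Let $\Lambda=\frac12(\ln\kappa)I-\ln Q$, so that $\|\Lambda\|\le\frac12\ln\kappa$. Solve

$$\dot U_s=U_s\mathcal T(Z_s),\qquad Z_s=U_s^{-1}\Lambda e^{s\Lambda}U_s^{-T},\qquad U_0=I.$$

Since $\mathcal T(Z_s)+\mathcal T(Z_s)^T=Z_s$, we have $U_sU_s^T=e^{s\Lambda}$. So the solution exists on $[0,1]$, is block lower triangular, and has condition number at most $\sqrt\kappa$. The symmetric matrix $Z_s=U_s^{-1}\Lambda U_s$ has norm $\|\Lambda\|$.

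Now $U_1V_j=V_j$ and $U_1^TQU_1=\sqrt\kappa\,I$. It follows that $\xi_j=U_1^{-1}\Delta_j\in W_j$. With $\xi=\sum_j\xi_j$, we have

$$\sum_j\Delta_j=U_1\xi,\qquad\sum_jz_j=\operatorname{Diag}(U_1)\,\xi,$$

where Diag keeps the diagonal blocks. The angle between $\xi$ and $U_1\xi$ is at most

$$\int_0^1\frac{\|\dot U_s\xi\|}{\|U_s\xi\|}\,ds\le\sqrt\kappa\,\|\mathcal T\|\,\|\Lambda\|.$$

Finally, $\frac d{ds}\operatorname{Diag}(U_s)=\frac12\operatorname{Diag}(U_s)\operatorname{Diag}(Z_s)$ gives $\|\operatorname{Diag}(U_1)-I\|\le\kappa^{1/4}-1$. So the angle between $\xi$ and $\sum_jz_j$ is $O(\ln\kappa)$. ∎

The constant $1/\pi$ for triangular truncation is known to be asymptotically exact [3].

**Proof of Theorem 2(ii).** Put $\nu=\cos(\chi/(2\pi))>0$. Let $\theta\le1/4$ be a power of $1/2$, to be chosen depending only on $\chi$. Assume that $\eta=\sqrt{\kappa-1}\le\theta$. Implied constants below are absolute. Since $K\ge1/(\kappa-1)$, (6) gives $\delta_t\le\kappa^2\mu_t^2\le2\mu_t^2$. In this proof we set $H_t=h^*+h_t$, so that $\|x^t-y\|^2\le2H_t$.

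*Step 1: rebalancing is nearly a uniform shift.* Let $w=x^t$ and $\emptyset\ne P\subset P_t$. Among vectors supported in $P$ with sum one, let $w'$ minimize $f$ and let $\hat w$ be nearest to $w$. On $P$, the vector $\hat w$ equals $w$ plus a nonnegative constant. We have

$$\|w-\hat w\|^2+\|\hat w-w'\|^2=\|w-w'\|^2\le\|w-w'\|_Q^2\le\kappa\|w-\hat w\|^2. \tag{8}$$

In particular, $\|w'-\hat w\|\le\eta\|w-\hat w\|$.

The stock removed at step $t$ has squared weight at most $\delta_t\le2\mu_t^2$. For that removal, $\|w'-\hat w\|\le2\eta\mu_t<\mu_t$, so $w'$ is positive on all other stocks of $P_t$. Thus each step removes exactly one stock, and $|P_t|=K+p$.

*Step 2: windows.* Let $u$ be the number of stocks of $S$ removed during the run, or $1$ if there are none. Since $|P_T|=|S|$, we have $|P_t\setminus S|\ge\max\{p,u\}$ for $t<T$. Hence $\max\{p,u\}\mu_t^2\le2H_t$. The budget constraint also gives

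$$p\mu_t\le\sum_{i\notin S}x_i^t=\sum_{i\in S}(y_i-x_i^t)\le\sqrt{2KH_t}.$$

Together these yield

$$\delta_t/H_t\le4\min\{1/p,\ 1/u,\ K/p^2\}. \tag{9}$$

For a power of two $b$, *window $b$* consists of the steps with $b<p\le2b$. By (9), a window multiplies $H_t$ by $O(1)$. Call it *regular* if

$$u/\theta\le b\le\min\{\theta K,T/2\}.$$

Every step outside the regular windows has $p\le2u/\theta$, $p>\theta K$ or $p>T/2$. By (9), all such steps together multiply $H_t$ by at most $e^{O(1/\theta)}$.

*Step 3: the stocks of $S$ removed in a regular window are already small at its start.* Let $w$ be the portfolio at the start of regular window $b$, and let $B$ be the set of stocks it removes. Let $\Gamma$ be the increase of $h$ over this window, and $\bar\Gamma$ the increase over this window and the next. Note that $\|w_B\|^2\le\Gamma$. We claim that

$$\|w_{B\cap S}\|^2=O(\sqrt\theta)\,\bar\Gamma. \tag{10}$$

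At any step $t$ of the window, the $b/2$ stocks removed in the next window have weight at least $\mu_t$. So $\mu_t^2\le2\bar\Gamma/b$.

Put $r=\theta b$, an integer with $r\ge u$. List the weights of $w$ on $B\setminus S$ as $w_{(1)}\le w_{(2)}\le\cdots$. There are at least $b-r$ of them. Before the $l$th step of the window, where $l\le b-2r$, at least $r$ of the first $l+r$ listed stocks are still held.

By (8), their current weights differ from $w$ by a common shift of at most $\sqrt{\Gamma/K}$ and an error vector of norm at most $\eta\sqrt\Gamma$. At that step, therefore,

$$\mu_t\le w_{(l+r)}+\sqrt{\Gamma/K}+\eta\sqrt{\Gamma/r}\le w_{(l+r)}+2\sqrt{\theta\Gamma/b}.$$

Use this bound for the first $b-2r$ steps, and $\mu_t^2\le2\bar\Gamma/b$ for the last $2r$. We get

$$\|w_B\|^2\le\Gamma\le\kappa^2\Big[\big(\|w_{B\setminus S}\|+2\sqrt{\theta\Gamma}\big)^2+4\theta\bar\Gamma\Big]\le\|w_{B\setminus S}\|^2+O(\sqrt\theta)\,\bar\Gamma.$$

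This proves (10).

*Step 4: many windows cost only a constant factor.* Let $J=\lfloor e^{\chi/\ln\kappa}\rfloor$. Consider $k\le J$ consecutive regular windows with endpoints $t_0<\dots<t_k$. Write

$$H=H_{t_0},\qquad H'=H_{t_k},\qquad\Delta=x^{t_0}-x^{t_k}.$$

Apply Lemma 6 to

$$V_j=\{d:e^Td=0,\ \operatorname{supp}d\subset P_{t_j}\},\qquad\Delta_j=x^{t_{j-1}}-x^{t_j},$$

and put $z=\sum_jz_j$. By (8) and orthogonality, $\|z\|^2$ and $\|\Delta\|^2$ both lie between $(H'-H)/\kappa$ and $H'-H$. The angle between $z$ and $\Delta$ is at most $\chi/(2\pi)+o(1)$ as $\kappa\downarrow1$. For $\kappa_\chi$ close enough to one, this gives

$$z^T\Delta\ge\frac\nu2(H'-H). \tag{11}$$

The vector $z_j$ equals $x^{t_{j-1}}$ on the stocks removed in the $j$th window. It is constant on $P_{t_j}$, vanishes elsewhere, and has sum zero. Let $\hat z$ be the sum of the $z_j$ with their constant parts deleted.

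Then $\hat z$ has at most $2\theta K$ nonzero entries and $\|\hat z\|^2\le H'$. The vector $z-\hat z$ has at most $2K$ nonzero entries, each of absolute value at most $\|\hat z\|_1/K$. Hence $\|z-\hat z\|\le2\sqrt{\theta H'}$.

Summing (10) over the $k$ windows gives $\|\hat z_S\|^2=O(\sqrt\theta)H'$, because the window after $t_k$ costs $O(H')$. On the part of the support of $\hat z$ outside $S$, the vector $\Delta$ agrees with $x^{t_0}-y$, whose norm is at most $\sqrt{2H}$. Therefore

$$z^T\Delta\le\sqrt{2HH'}+O(\theta^{1/4})H'.$$

Choose $\theta$ so that the last term is at most $\nu H'/4$. With (11) we obtain $\nu H'/4\le2\sqrt{HH'}$, that is, $H'\le64H/\nu^2$.

The regular windows are consecutive, and there are at most $\log_2K$ of them. Splitting them into runs of at most $J$ windows gives

$$\ln\frac{H_T}{h^*}\le O(1/\theta)+\Big(1+\frac{\log_2K}J\Big)\ln\frac{64}{\nu^2}.$$

Since $J\ge\frac12e^{\chi/\ln\kappa}$, this proves (ii). ∎
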